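# Robustness Does Not Bridge Central and Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that owes each user two Rényi differential privacy guarantees: a local one for the messages it receives, and a central one for the result it publishes. For a trusted curator, central privacy is essentially equivalent to robustness against corrupted data. We ask whether this equivalence survives when the data are accessible only through local privacy. We first show that it does for one-round protocols, at a polynomial cost in the local budget. Our main result is that it fails for two rounds. We construct a hypothesis test that $n$ users can perform in two rounds with local loss one, even if 49% of their records are corrupted, and that a trusted curator can perform with central loss $O(1/n^2)$. Every protocol attaining this central loss, however interactive, must impose a local loss of $n^{\Omega(1)}$ on some user. With other parameters, robustness improves only by polylogarithmic factors on the central privacy that the local noise already provides. The construction also separates robustness from bounded sensitivity for statistical query algorithms.

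## 1 Introduction

A user who contributes data to a study may distrust two parties: the platform that collects the data, and the public that sees the result. Fallah et al. [2022] model this by giving each user both a local and a central privacy guarantee, and paying her for both losses. For a scalar mean, they deliver the two guarantees by averaging reports to which the users have added Gaussian noise. They note that their framework applies to other statistical tasks. To use it there, however, one must know which pairs of guarantees can be delivered.

Without the local guarantee there is a general answer. Centrally private estimators are robust to corrupted records, and robust estimators can be made centrally private [Dwork and Lei, 2009, Asi et al., 2023, Hopkins et al., 2023]. Robustness and local privacy are also compatible in several basic problems [Li et al., 2023]. This suggests a general route to two-part guarantees, and leads to our question:

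*If a task has a locally private protocol that withstands corrupted data, can the platform also deliver the central privacy that this robustness would give a trusted curator?*

Let $\ell_i$ and $\varepsilon_i$ be the local and central Rényi losses of user $i$. We summarize central privacy by $\sum_i\sqrt{\varepsilon_i}$. Averaging $n$ Gaussian reports with local loss $\ell$ gives $\sum_i\sqrt{\varepsilon_i}=\sqrt{n\ell}$, whether or not the task is robust. If a test tolerates a constant fraction of corruptions, a trusted curator achieves $\sum_i\sqrt{\varepsilon_i}=O(1)$. We want to know which value a locally private platform can reach with a polynomially larger local budget.

We first show that robust one-round protocols reach the curator's value. Such a protocol can be replaced by a short linear sketch, to which the known robustness-to-privacy transformation applies.

We then prove our main result, Theorem 2. There is a test that a two-round protocol solves with total local loss $O(d^2)$, under any fixed corruption rate below one half. Yet every protocol with polynomially many users and bounded local losses has $\sum_i\sqrt{\varepsilon_i}\ge d/\mathrm{polylog}(d)$. The local noise alone gives $O(d)$, so robustness is of almost no help. For other parameters, reaching the curator's value takes $\exp(d^{\Omega(1)})$ users or a local loss of $d^{\Omega(1)}$.

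The reason is that robustness constrains a protocol only near the distributions in the model, while central privacy constrains it everywhere. We find two distributions outside the model that are very close to each other. To a locally private protocol, one looks like the null hypothesis and the other looks like the alternative.

In summary, we make three contributions. First, we give a general reduction from two-part privacy to robustness for one-round protocols. Second, we rule out any such reduction for two-round protocols, with a nearly tight bound and no computational assumption. Third, we derive consequences for statistical query algorithms and for payments in data acquisition.

**Related literature:** Markets for privacy were introduced by Ghosh and Roth [2011], and we follow the two-part model of Fallah et al. [2022]. Amplification by shuffling [Erlingsson et al., 2019] also derives central privacy from local noise, at the square-root rate above. The hybrid model (see Beimel et al. [2020]) is different, because there the two guarantees protect different users.

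The closest results are those of Asi et al. [2023] and Hopkins et al. [2023]. They privatize a robust estimator through inverse sensitivity [Asi and Duchi, 2020], which requires access to the raw data. Theorem 1 applies their argument to a sketch. In the other direction, Georgiev and Hopkins [2022] and Chen et al. [2026] deduce hardness of private estimation from hardness of robust estimation. Theorem 2 cannot be obtained in this way, since its robust version is easy. As in Li et al. [2023], and unlike Chhor and Sentenac [2023], our corruptions occur before privatization.

Jha and Raskhodnikova [2013] and Linder et al. [2025] prove lower bounds for smoothing or privatizing a function given as a black box. In our setting the task is fully known, computation is free, and the lower bound covers every protocol for the task.

Finally, our construction borrows several ideas. Records that carry both a key and information readable only with that key appear in the masked parity problem of Kasiviswanathan et al. [2011]. A fragile classifier that looks like a sound one is the theme of the cryptographic backdoors of Goldwasser et al. [2022]. We encode keys with the sparse parities of Kushilevitz et al. [2000]. Our indistinguishability argument is in the spirit of statistical query lower bounds [Feldman et al., 2017], and uses the standard product form of interactive transcripts (see Duchi and Rogers [2019]).

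## 2 Problem Formulation

There are $n$ users, whose records are drawn independently from an unknown distribution $P$ on a finite set $\mathcal X$. The distribution belongs to a known class $\mathcal P$, and the platform wants to estimate a parameter $\theta(P)$ in a metric space. In a *testing problem*, $\theta(P)\in\{0,1\}$, and a protocol *solves* the problem if it outputs $\theta(P)$ with probability at least $2/3$ for every $P\in\mathcal P$.

For a function $f$ and a signed measure $P$, we write $f(P)=\sum_x f(x)P(x)$. Total variation distance is denoted by $\mathrm{TV}$, and Hamming weight by $|\cdot|$.

### 2.1 Local and central privacy losses

A protocol has finitely many rounds. In each round the platform sends queries, which may depend on the transcript so far and on public coins. Each queried user answers using her record and her private coins, and may be queried again later. The platform then releases an output, which is a randomized function of the transcript.

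Fix $\alpha\in(1,\infty)$, and let $D_\alpha$ denote the Rényi divergence of order $\alpha$.

**Definition 1.** *User $i$ has local loss $\ell_i$ if, for any two datasets that differ only in her record, the two laws of the transcript have $D_\alpha\le\ell_i$. She has central loss $\varepsilon_i$ if the two laws of the output have $D_\alpha\le\varepsilon_i$.*

For one-round protocols with independent channels, these are the losses $\varepsilon_i^{(l)}$ and $\varepsilon_i^{(c)}$ of Fallah et al. [2022].

We use three standard facts [Bun and Steinke, 2016, Mironov, 2017]. Rényi losses add under adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ has loss $\alpha\Delta^2/(2\sigma^2)$. Pure differential privacy with parameter $\epsilon$ implies Rényi loss $\alpha\epsilon^2/2$.

### 2.2 Robustness to corrupted data

**Definition 2.** *A protocol is weakly $\eta$-robust if its accuracy guarantee for $\theta(P)$ holds whenever the records are drawn from $(1-s)P+s\nu$, for any $s\le\eta$ and any distribution $\nu$. It is strongly $\eta$-robust if the guarantee holds when an adversary sees all records and replaces up to $\eta n$ of them before the protocol starts.*

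Our positive result assumes only weak robustness. Our negative result holds even with strong robustness.

Robustness is necessary for central privacy. By Pinsker's inequality, changing record $i$ moves the law of the output by at most $\sqrt{\varepsilon_i}$ in total variation. Replacing $P$ by $P'$ one user at a time, under a maximal coupling, gives

$$\mathrm{TV}\big(\text{output under }P,\ \text{output under }P'\big)\le \mathrm{TV}(P,P')\sum_{i=1}^n\sqrt{\varepsilon_i}\tag{1}$$

for all distributions $P,P'$ on $\mathcal X$.

## 3 From robustness to central privacy in one round

For one-round protocols, robustness is also sufficient.

**Theorem 1.** *Let $\alpha\ge2$ and $0<\eta<1$. Suppose a weakly $\eta$-robust one-round protocol, with $n_0$ users and local losses at most one, estimates $\theta(P)$ within distance $\rho$ with probability at least $2/3$. Let $\Theta_\rho$ be a finite $\rho$-cover of $\theta(\mathcal P)$, and put*

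$$E=C_0\,\alpha\, n_0^4\log(2|\mathcal X|),\qquad H=\frac{\sqrt{2\alpha}\,\log(20|\Theta_\rho|)}{\eta},$$

*where $C_0$ is a universal constant. Consider any users with budgets $\ell_i\le1$ and $\varepsilon_i$ such that*

$$\sum_{i=1}^n\min\left\{\frac{\ell_i}{E},\frac{\sqrt{\varepsilon_i}}{H}\right\}\ge1.$$

*Then some one-round protocol respects both budgets of every user and estimates $\theta(P)$ within $3\rho$ with probability at least $9/10$.*

*Proof Sketch of Theorem 1:* The likelihood ratios of the original channels embed distributions linearly in a Hilbert space. Robustness makes contaminated distributions with distant parameters well separated there, and a random projection preserves this separation. Users report their projected records with Gaussian noise. The platform scores each candidate parameter by the contamination needed to explain the average report, and applies the exponential mechanism. ∎

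For a testing problem, $H=O(1/\eta)$ for fixed $\alpha$. Together with (1), this shows that central privacy and robustness are equivalent for one-round tests, up to constant factors in $H$ and a polynomial increase in the local budget.

## 4 A robust two-round task that resists central privacy

We now state the main result.

**Theorem 2.** *Fix $\alpha\in(1,\infty)$ and $\eta\in(0,1/2)$. There is a constant $C=C(\alpha,\eta)$ with the following property. Let $L\ge C$ be an integer, let $B$ be a power of two with $2\le B\le2^L$, and put $d=64L(L+4)B$. There is a testing problem with records of $O(L^2\log B)$ bits such that:*

*(a) If $\ell\le1$ and $n\ell\ge Cd^2$, a strongly $\eta$-robust two-round protocol solves it with local losses $\ell$ and central losses $\ell/n$.*

*(b) If $n\ge C(d+\varepsilon^{-1/2})$, a trusted curator solves it with central losses $\varepsilon$.*

*(c) Every protocol that solves it on uncorrupted data, with any number of rounds, with $n\le e^{L/C}$ users and local losses $\ell_i\le L/4$, satisfies*

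$$\sum_{i=1}^n\sqrt{\varepsilon_i}\ \ge\ \frac{d}{CL^4}.$$

Taking $n\ell=Cd^2$ in (a) gives $\sum_i\sqrt{\varepsilon_i}=O(d)$, so (c) is tight up to the factor $L^4$. The curator in (b) achieves $O(1)$. The records are short, so no analogue of Theorem 1 with overhead polynomial in $n_0$ and $\log|\mathcal X|$ holds for two rounds. Appendix A.1 gives two choices of the parameters.

### 4.1 The testing problem

Each record consists of a *hint* and a *lock*. The hints encode an unknown key $y\in\mathbb F_2^d$. The task is to decide whether the locks were made for this key or are uniformly random. Put

$$w=L+4,\qquad J=2^L,\qquad M=64L,\qquad N=2^{5L},\qquad \lambda=J2^{-w}=\tfrac1{16},$$

so that $d=MwB$. We assume $L\ge10$.

We need long lists with short descriptions. Identify a set whose size is a power of two with a field $\mathbb F$, and fix $I\subseteq\mathbb F$. A *list* of $|I|$ elements is a pair $(a,a')\in\mathbb F^2$, whose entries are $(a+ta')_{t\in I}$. The entries of a uniform list are uniform and pairwise independent.

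Write a key as $y=(u_1,\dots,u_M)$, where each block $u_i$ is a $w\times B$ array of bits. Locks are built in four steps.

1. A *pattern* specifies one column and one bit for each of the $w$ rows. It *matches* a block if the block has those bits in those positions.
2. A *gate* is a list of $J$ patterns. It *passes* a block if none of its patterns matches the block.
3. A *term* is a tuple of $M$ gates. It *accepts* $y$ if its $i$-th gate passes $u_i$ for every $i$.
4. A *lock* is a list of $N$ terms. It *opens* at $y$ if at least one of its terms accepts $y$.

Let $U$ be the uniform distribution on locks. To *plant* a term $T$, choose a uniform index and draw a uniform lock conditioned on having $T$ at that index. Let $Q_y$ be the law of the lock obtained by planting a uniformly random term among those that accept $y$.

**Lemma 1.** *For all keys $y$ and $v$,*

$$U(\text{opens at }v)\le e^{-L/3},\qquad Q_y(\text{opens at }v)\ge1-\frac{|y-v|}{15B}.$$

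Thus an approximate key suffices. The hints will determine an approximate key despite corruption, while depending only slightly on any one bit. Put $\kappa=(1-2\eta)/8$ and $m=\lceil4d/\kappa^2\rceil$.

**Lemma 2.** *There are an integer $k=k(\eta)$ and linear maps $h_1,\dots,h_m:\mathbb F_2^d\to\mathbb F_2^k$ with the following property. For every $v$, the fraction of indices $j$ with $h_j(v)\neq0$ is at most $6k|v|/B$. If $|v|>\kappa B$, this fraction is at least $1-\kappa$.*

Fix such maps, and let $R_y$ be the law of the hint $(j,h_j(y))$ for uniform $j$. The two hypotheses are

$$\theta=0:\ P=R_y\times U\ \text{ for some }y,\qquad\qquad \theta=1:\ P=R_y\times Q_y\ \text{ for some }y.$$

The protocol in (a) learns an approximate key in the first round and tries it on the locks in the second. The lower bound rests on the next proposition.

**Proposition 1.** *There is a random triple $(y,y',Q^*)$, consisting of two keys and a distribution on locks, such that $\mathbb E|y-y'|\le6L^2$ and*

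$$\mathbb E\big|f_y(Q^*)-f_y(Q_y)\big|\le2^{-L/2},\qquad \mathbb E\big|f_{y'}(Q^*)-f_{y'}(U)\big|\le2^{-L/2}\tag{2}$$

*for every family $(f_v)$ of $[0,1]$-valued functions on locks, indexed by keys.*

In words, $Q^*$ looks like $Q_y$ to someone who knows $y$, and looks uniform to someone who knows the nearby key $y'$.

*Proof Sketch of Theorem 2(c):* Under $Q^*$, some gates of the planted term always contain a secret pattern, and $y'$ is obtained by making these patterns match. Someone who knows $y$ can locate the planted term, but each secret pattern is hidden among $J$ entries. At $y'$ the planted term fails about as many gates as a random term does, so the whole term is hidden among $N$ entries. This gives the chain

$$R_y\times Q_y\ \longrightarrow\ R_y\times Q^*\ \longrightarrow\ R_{y'}\times Q^*\ \longrightarrow\ R_{y'}\times U.\tag{3}$$

Local privacy prevents the protocol from noticing the first and last steps. The middle step has expected total variation $O(L^2/B)$, so central privacy limits its effect through (1). The two ends require different answers. ∎

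### 4.2 Consequences for statistical queries and data acquisition

A statistical query of tolerance $\tau_0$ specifies $f:\mathcal X\to[0,1]$ and receives an arbitrary value within $\tau_0$ of $f(P)$ [Kearns, 1998]. Inverse sensitivity privatizes a robust test by computing a statistic that separates the hypotheses and is Lipschitz in total variation. For our problem, every such statistic with a small Lipschitz constant is hard to compute by queries.

**Corollary 1.** *The problem of Theorem 2 is solved by $O(d)$ statistical queries of tolerance $\Omega(1/d)$, even if $P$ is replaced by any distribution within total variation $\eta$.*

*On the other hand, let $S$ be an $H$-Lipschitz function of distributions, with $S\le0$ on the null and $S\ge1$ on the alternative. Suppose that $q$ queries of tolerance $\tau_0$ estimate $S(P)$ within $1/10$, with probability $9/10$, for every distribution $P$. Then $q/\tau_0\ge2^{L/2}/10$ or $H=\Omega(d/L^4)$.*

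In the market of Fallah et al. [2022], user $i$ has a private sensitivity $c_i$ and bears the cost $c_i\ell_i+(1-c_i)\varepsilon_i$. A truthful mechanism is individually rational if each user's expected payment covers her expected cost.

**Corollary 2.** *Suppose all sensitivities lie in $[0,\bar c]$ with $\bar c\le1/2$, and $Cd^2\le n\le e^{L/C}$. Consider truthful, individually rational mechanisms that solve the problem of Theorem 2, for every vector of reports, with local losses at most $L/4$. Their minimum expected total payment is*

$$\Omega\!\left(\frac{d^2}{L^8n}\right)\quad\text{and}\quad O\!\left(d^2\Big(\bar c+\frac1n\Big)\right).$$

For a test covered by Theorem 1, with fixed $\eta$ and $n\ge E$, a posted contract pays $\bar cE+H^2/n$ in total. This falls to $O(1/n)$ as users come to trust the platform. Corollary 2 shows that the same saving need not occur for a robust two-round task. When $\bar c\le1/n$, relying on local noise alone is optimal up to a factor $O(L^8)$.

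## 5 Conclusion

We asked whether robustness explains central privacy when the platform must also provide local privacy. It does for one-round protocols, up to polynomial overhead. It fails for two rounds, where a task can tolerate nearly half of its records being corrupted and still admit almost no central privacy beyond what its local noise provides.

Our hard problem is a designed one, and finding a natural example remains open. The separation concerns users, privacy losses and queries. Checking a lock directly takes time $2^{O(L)}$, so we do not claim a separation in running time.

# A Additional results and proofs

## A.1 An illustrative example

Fix $\eta=0.49$, let $L$ be a large power of two, and take $B=L^3$. Then $d=\Theta(L^5)$. Put $n=\lceil Cd^2\rceil=\Theta(L^{10})$. These $n$ users can solve the problem robustly with local loss one, and a curator can solve it with central loss $O(n^{-2})$. By Theorem 2(c), every protocol gives some user a central loss $\Omega(n^{-1.8})$ or a local loss $\Omega(n^{0.1})$. Keeping all local losses at most one while achieving $\sum_i\sqrt{\varepsilon_i}=O(1)$ requires $\exp(\Omega(d^{1/5}))$ users.

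Alternatively, let $B$ grow and take $L=(\log_2B)^2$. Then $e^{L/C}$ exceeds every polynomial in $d$. For polynomially many users with bounded local losses, Theorem 2(c) gives $\sum_i\sqrt{\varepsilon_i}=\Omega(d/\log^8d)$.

## A.2 Proofs

### Proof of Theorem 1

*Step 1: a linear embedding.* Fix $x_0\in\mathcal X$. In the given protocol, let $Z_i$ consist of the public coins and the message of user $i$. Let $r_i(x)$ be the density of $Z_i$ under record $x$ with respect to its law under $x_0$. View $r_i(x)$ as an element of $L^2$ of the latter law. Since $D_2\le D_\alpha\le1$, we have $\|r_i(x)\|^2\le e$. Hence

$$\phi(x)=(r_1(x),\dots,r_{n_0}(x))/\sqrt{en_0}$$

has norm at most one. The messages are independent given the public coins. Therefore the transcripts under any two distributions $P',P''$ have total variation at most

$$\tfrac12\sum_i\|r_i(P')-r_i(P'')\|\le n_0\|\phi(P'-P'')\|.$$

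Let $P,\tilde P\in\mathcal P$ have parameters more than $2\rho$ apart, let $0\le t\le\eta$, and let $\nu,\nu'$ be distributions. By robustness, the transcripts under $(P+t\nu)/(1+t)$ and $(\tilde P+t\nu')/(1+t)$ have total variation at least $1/3$. Thus

$$\|\phi(P-\tilde P+t(\nu-\nu'))\|\ge\gamma:=\frac1{3n_0}.\tag{4}$$

*Step 2: a short sketch.* We use the matrix deviation inequality [Liaw et al., 2017]. If $\Gamma$ has $D$ rows and independent $\mathcal N(0,1/D)$ entries, and $\xi$ is a standard Gaussian vector, then every bounded set $V$ satisfies

$$\mathbb E\sup_{v\in V}\big|\|\Gamma v\|-\|v\|\big|\le O(D^{-1/2})\,\mathbb E\sup_{v\in V}|\langle \xi,v\rangle|.$$

Take $V=\{\phi(\zeta):\|\zeta\|_1\le4\}$, which lies in a finite-dimensional space. The last expectation is at most $4\sqrt{2\log(2|\mathcal X|)}$. So for $D=O(\gamma^{-2}\log(2|\mathcal X|))$, some $\Gamma$ changes all norms in $V$ by at most $\gamma/2$. Put $\Phi=\Gamma\phi$. Then $\|\Phi(x)\|\le2$, and (4) holds for $\Phi$ with $\gamma/2$ in place of $\gamma$.

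*Step 3: the reports.* Choose weights $0\le w_i\le\min\{\ell_i/E,\sqrt{\varepsilon_i}/H\}$ that sum to one. Each user with $w_i>0$ reports

$$\Phi(x_i)+\mathcal N\Big(0,\frac{8\alpha}{Ew_i}I\Big).$$

Her local loss is at most $Ew_i\le\ell_i$. Let $z$ be the weighted average of the reports. Since $\sum_iw_i^2\le1/E$,

$$\mathbb E\|z-\Phi(P)\|^2\le(8\alpha D+4)/E.$$

For large $C_0$, Markov's inequality gives $\|z-\Phi(P)\|<\gamma/5$ with probability at least $19/20$.

*Step 4: the output.* For $\vartheta\in\Theta_\rho$, consider all $t\ge0$ for which

$$\|z-\Phi(\tilde P+t(\nu-\nu'))\|<\gamma/5$$

holds for some distributions $\nu,\nu'$ and some $\tilde P\in\mathcal P$ whose parameter is within $\rho$ of $\vartheta$. Let $s_z(\vartheta)$ be the infimum of these $t$, capped at $\eta$. Following McSherry and Talwar [2007], release $\vartheta$ with probability proportional to $e^{-\beta s_z(\vartheta)}$, where $\beta=\log(20|\Theta_\rho|)/\eta$.

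Fix the Gaussian noise. Changing record $i$ shifts $z$ by $w_i\Phi(\delta_x-\delta_{x'})$, and so changes every score by at most $w_i$. The output is therefore purely private with parameter $2\beta w_i$, and remains so after averaging over the noise. Its Rényi loss is at most $2\alpha\beta^2w_i^2=H^2w_i^2\le\varepsilon_i$.

Suppose $\|z-\Phi(P)\|<\gamma/5$. Then a cover point within $\rho$ of $\theta(P)$ has score zero. Every point farther than $3\rho$ from $\theta(P)$ has score $\eta$, by Step 2 and because $2\gamma/5<\gamma/2$. These points have total probability at most $|\Theta_\rho|e^{-\beta\eta}=1/20$. ∎

### Proof of Lemma 1

For a block $u$ and a gate $g$, let $W_u(g)$ be the number of entries of $g$ that match $u$. A uniform pattern matches $u$ with probability $2^{-w}$. For a uniform gate, pairwise independence gives

$$\mathbb EW_u=\lambda,\qquad \mathbb EW_u^2\le\lambda+\lambda^2.\tag{5}$$

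Let $\pi_u$ be the probability that a uniform gate passes $u$. By the Bonferroni inequalities,

$$1-\lambda\le\pi_u\le1-\lambda+\lambda^2/2=1-\tfrac{31}{512}.\tag{6}$$

The gates of a uniform term are independent. A union bound over the terms of a lock gives

$$U(\text{opens at }v)\le Ne^{-31M/512}=\big(32e^{-31/8}\big)^L\le e^{-L/3}.$$

Let $\mu_u$ be the uniform distribution on gates that pass $u$. Under $Q_y$, the gates of the planted term are independent with laws $\mu_{u_i}$. Let $v_i$ be the $i$-th block of $v$.

A pattern that matches $v_i$ but not $u_i$ must select a position where they differ. For a uniform pattern, matching $v_i$ is independent of the selected positions. So this event has probability at most $2^{-w}|u_i-v_i|/B$. A gate drawn from $\mu_{u_i}$ therefore fails to pass $v_i$ with probability at most

$$\frac{J2^{-w}|u_i-v_i|}{B\,\pi_{u_i}}\le\frac{|u_i-v_i|}{15B}.$$

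Summing over $i$ completes the proof. ∎

### Proof of Lemma 2

Draw all entries of the matrices $h_j$ independently from $\mathrm{Bernoulli}(1/B)$. If $|v|>\kappa B$, a single row has odd inner product with $v$ with probability

$$\tfrac12\big(1-(1-2/B)^{|v|}\big)\ge\tfrac12(1-e^{-2\kappa}).$$

Choose $k$, depending only on $\kappa$, so that $\Pr[h_j(v)=0]\le\kappa/2$. By Hoeffding's inequality, more than $\kappa m$ of the maps vanish at $v$ with probability at most $e^{-m\kappa^2/2}\le e^{-2d}$. The union of these events over $v$ has probability below $1/2$.

For a unit vector, the number of maps that do not vanish is binomial with mean at most $km/B$. By the Chernoff bound, it exceeds $6km/B$ with probability at most $2^{-6km/B}\le2^{-6Mw}$. There are $d\le Mw2^L$ unit vectors, so this union also has probability below $1/2$.

Fix maps that avoid both events. Linearity extends the upper bound from unit vectors to all $v$. ∎

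### Proof of Proposition 1

For finite random variables $A$ and $A'$, let $\varrho(A,A')$ be their maximal correlation. It is the smallest number such that

$$\mathrm{Var}\,\mathbb E[f(A)\mid A']\le\varrho^2\,\mathrm{Var}f(A)\quad\text{for all }f.$$

It is symmetric, and it does not increase when either variable is passed through a channel. For independent pairs $(A_i,A_i')$, the two tuples have maximal correlation $\max_i\varrho(A_i,A_i')$ [Witsenhausen, 1975].

*The triple.* Perform the following experiment independently for $i=1,\dots,M$. Draw a uniform block $u_i$ and a gate $g_i\sim\mu_{u_i}$. Then:

- With probability $1-\lambda$, set $s_i=\bot$ and $u_i'=u_i$.
- With probability $\lambda$, let $s_i$ be the pattern at a uniform index of $g_i$. Obtain $u_i'$ from $u_i$ by writing the bits of $s_i$ into its $w$ positions.

Put $y=(u_i)$, $y'=(u'_i)$, $s=(s_i)$ and $T=(g_i)$, and plant $T$ in a lock. Let $Q^*$ be the conditional law of this lock given $(y,s)$.

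The key $y'$ is a function of $(y,s)$, and the conditional law of the lock given $y$ alone is $Q_y$. Moreover,

$$\mathbb E|y-y'|\le\lambda Mw=4L(L+4)\le6L^2.$$

*The first inequality in (2).* Fix a block $u$. Draw $g\sim\mu_u$, write $(\omega_t)$ for its entries, and let $\omega$ be the entry at a uniform index. We claim that $\varrho(g,\omega)^2\le2/J$.

Let $\Omega$ be the set of patterns, and let $\omega^\circ\in\Omega$ not match $u$. Condition a uniform gate on $\omega_t=\omega^\circ$. Each other entry is still uniform, so the gate passes $u$ with probability at least $1-\lambda$. Hence

$$\Pr[\omega=\omega^\circ]\ge\frac{1-\lambda}{\pi_u|\Omega|}.\tag{7}$$

Let $\psi$ be a function of patterns with $\mathbb E\psi(\omega)=0$. Patterns that match $u$ never occur as $\omega$, so we may set $\psi=0$ on them. Put $\bar\psi(g)=J^{-1}\sum_t\psi(\omega_t)$, which equals $\mathbb E[\psi(\omega)\mid g]$. Then

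$$\mathrm{Var}_{\mu_u}\bar\psi\ \le\ \frac{\mathrm{Var}_{\rm unif}\,\bar\psi}{\pi_u}\ \le\ \frac{\mathbb E_{\rm unif}\,\psi^2}{\pi_uJ}\ \le\ \frac{\mathbb E\psi(\omega)^2}{(1-\lambda)J}.$$

The first step holds because $\mu_u$ has density at most $1/\pi_u$ with respect to the uniform law. The second uses pairwise independence, and the third uses (7). This proves the claim.

Given $y$, the pairs $(g_i,s_i)$ are independent, and each $s_i$ is a randomly erased entry of $g_i$. The lock is obtained from $T$ through a channel. Therefore the lock and $s$ have squared maximal correlation at most $2/J$, conditionally on $y$. A $[0,1]$-valued function has variance at most $1/4$, so

$$\mathbb E\big[(f_y(Q^*)-f_y(Q_y))^2\,\big|\,y\big]\le\frac1{2J}\le2^{-L}.$$

Jensen's inequality gives the first inequality in (2).

*The second inequality in (2).* We first show that the pair $(y',T)$ is not too far from uniform. Let $p(u',g)$ be the density of $(u_i',g_i)$ with respect to the uniform distribution on such pairs.

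By (6), the case $s_i=\bot$ contributes at most $\mathbf 1\{W_{u'}(g)=0\}$ to this density. In the other case, the selected entry must match $u'$, which leaves $W_{u'}(g)$ possible indices. For each of them, $2^w$ blocks are overwritten to $u'$. Each choice of index and block contributes at most $\lambda/(J(1-\lambda))$. Since $\lambda2^w=J$,

$$p(u',g)\le\mathbf 1\{W_{u'}(g)=0\}+\frac{W_{u'}(g)}{1-\lambda}.$$

The two summands have disjoint supports. By (5) and (6),

$$\mathbb E_{\rm unif}\,p^2\le\frac{481}{512}+\frac{17}{225}<1+\frac1{64}.$$

The $M$ blocks are independent, so the density $p_M$ of $(y',T)$ satisfies

$$\mathbb E_{\rm unif}\,p_M^2\le(1+1/64)^{64L}\le e^L.\tag{8}$$

For a key $v$ and a term $T$, let $\bar f_v(T)$ be the expectation of $f_v$ on a lock with $T$ planted, minus $f_v(U)$. Planting a uniform term produces a uniform lock, and the term is then its entry at a uniform index. By pairwise independence, this pair has squared maximal correlation at most $1/N$. Thus $\mathbb E_{\rm unif}\,\bar f_v(T)^2\le1/N$ for every $v$.

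Finally, $f_{y'}(Q^*)-f_{y'}(U)=\mathbb E[\bar f_{y'}(T)\mid y,s]$. Jensen's inequality, the Cauchy–Schwarz inequality and (8) give

$$\mathbb E\big|f_{y'}(Q^*)-f_{y'}(U)\big|\le\mathbb E_{\rm unif}\big[p_M(v,T)\,|\bar f_v(T)|\big]\le\sqrt{e^L/N}\le2^{-L}.$$

This completes the proof. ∎

### Proof of Theorem 2

A pattern has $w(1+\log_2B)$ bits, and a lock is described by $4M$ patterns. A hint has $k+O(\log d)$ bits. This gives the stated record length. Take $C$ large enough that $e^{-L/3}\le\kappa$.

Say that a hint $(j,b)$ *agrees* with a key $v$ if $b=h_j(v)$. For each of the $2^d$ keys $v$, consider the two events that a hint agrees with $v$ and that a lock opens at $v$. If $n\ge Cd$, Hoeffding's inequality and a union bound show that, with probability at least $0.99$, all these events have frequencies in the uncorrupted sample within $\kappa$ of their probabilities. We condition on this in parts (a) and (b).

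*Part (a).* In the first round, each user sends the indicator vector of her hint, which has $m2^k=O(d)$ coordinates. The platform averages the reports and selects a key $\hat y$ with the largest estimated agreement. In the second round, each user sends the indicator that her lock opens at $\hat y$. The platform outputs $1$ if the average exceeds $1/2$. In both rounds, users add independent Gaussian noise of variance $2\alpha/\ell$ to every coordinate.

Each round has local loss at most $\ell/2$. The second query and the output depend only on the averages, and each average has central loss at most $\ell/(2n)$. Composition gives the stated privacy.

The noise in the first average has expected $\|\cdot\|_1$-norm at most $m2^k\sqrt{2\alpha/(n\ell)}$. For large $C$, the noise in each of the two averages therefore has $\|\cdot\|_1$-norm at most $\kappa$, with joint probability at least $0.99$. Corruption changes any frequency by at most $\eta$.

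The true key $y$ thus has estimated agreement at least $1-\eta-\kappa$. By Lemma 2, any $v$ with $|v-y|>\kappa B$ has estimated agreement at most $\eta+3\kappa$, which is smaller. Hence $|\hat y-y|\le\kappa B$.

By Lemma 1, the second average is at most $\eta+3\kappa<1/2$ under the null. Under the alternative it is at least $1-\eta-3\kappa>1/2$.

*Part (b).* The curator computes the maximum, over keys $v$, of the fraction of locks that open at $v$. This statistic equals one under the alternative and is at most $2\kappa\le1/4$ under the null. It has sensitivity $1/n$. Adding Gaussian noise of variance $\alpha/(2n^2\varepsilon)$ and comparing with $1/2$ solves the problem for large $C$.

*Part (c).* Write $\Pi(P)$ for the law of the transcript when the records are drawn from $P$. We use the following lemma, whose proof is given next.

**Lemma 3.** *Let $Z$ be a finite random variable, let $Q$ be a distribution determined by $Z$, and let $P$ be a random distribution. Suppose $\mathbb E|f_Z(P)-f_Z(Q)|\le\tau$ for every family of functions $f_z:\mathcal X\to[0,1]$. Then every protocol with local losses $\ell_i$ satisfies*

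$$\mathbb E\,\mathrm{TV}(\Pi(P),\Pi(Q))\le2\sum_{i=1}^n(\tau e^{\ell_i})^{1-1/\alpha}.$$

Draw $(y,y',Q^*)$ from Proposition 1. Apply Lemma 3 twice, with

$$(Z,Q,P)=(y,\ R_y\times Q_y,\ R_y\times Q^*)\quad\text{and}\quad(Z,Q,P)=(y',\ R_{y'}\times U,\ R_{y'}\times Q^*).$$

In both cases, averaging $f_Z$ over a hint drawn from $R_Z$ gives a function of the lock indexed by $Z$. So (2) verifies the hypothesis with $\tau=2^{-L/2}$.

Since $\ell_i\le L/4$, we have $\tau e^{\ell_i}\le e^{-L/11}$. Together, the first and last steps of (3) change the expected probability of outputting $1$ by at most

$$4n\,e^{-(1-1/\alpha)L/11}\le1/6,$$

provided $n\le e^{L/C}$, $L\ge C$, and $C$ is large.

This probability is at least $2/3$ at the start of (3) and at most $1/3$ at its end. The middle step must therefore change it by at least $1/6$ in expectation. By Lemma 2 and Proposition 1,

$$\mathbb E\,\mathrm{TV}(R_y\times Q^*,R_{y'}\times Q^*)\le\frac{6k}B\,\mathbb E|y-y'|\le\frac{36kL^2}B.\tag{9}$$

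Inequality (1) now gives $\sum_i\sqrt{\varepsilon_i}\ge B/(216kL^2)$. Since $d\le90L^2B$, the result follows. ∎

### Proof of Lemma 3

Given the earlier transcript, a user's next message depends on the data only through her own record. Grouping the conditional densities of the messages by sender shows that a transcript $\pi$ has density $\prod_iq_i(\pi,x_i)$, with respect to a measure that does not depend on the data.

Fix $Z$, draw $\pi\sim\Pi(Q)$, and put

$$r_i(x)=\frac{q_i(\pi,x)}{\sum_{x'}Q(x')\,q_i(\pi,x')}.$$

Then $r_i(Q)=1$, and the likelihood ratio of $\Pi(P)$ to $\Pi(Q)$ is $\prod_ir_i(P)$. Hence

$$\mathrm{TV}(\Pi(P),\Pi(Q))=\mathbb E_\pi\Big(1-\prod_ir_i(P)\Big)_+\le\sum_i\mathbb E_\pi\big(1-r_i(P)\big)_+.\tag{10}$$

For fixed $x$, the variable $r_i(x)$ is the likelihood ratio to $\Pi(Q)$ of the transcript in which user $i$ holds $x$ and all other records are drawn from $Q$. Local privacy and the joint convexity of $e^{(\alpha-1)D_\alpha}$ give

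$$\mathbb E_\pi\, r_i(x)^\alpha\le e^{(\alpha-1)\ell_i}.$$

For $K>0$, let $f=\min\{r_i,K\}/K$. Since $Kf\le r_i\le Kf+r_i^\alpha/K^{\alpha-1}$,

$$\big(1-r_i(P)\big)_+\le K\,|f(Q)-f(P)|+K^{1-\alpha}\sum_xQ(x)\,r_i(x)^\alpha.$$

The transcript in (10) is drawn under $Q$, so $f$ is independent of $P$ given $Z$. The hypothesis therefore applies to $f$, by averaging over deterministic families. The $i$-th term of (10) has expectation at most

$$K\tau+(e^{\ell_i}/K)^{\alpha-1}.$$

Choosing $K^\alpha=e^{(\alpha-1)\ell_i}/\tau$ makes both summands equal to $(\tau e^{\ell_i})^{1-1/\alpha}$. ∎

### Proof of Corollary 1

For the first claim, query the probability of each possible hint with tolerance $\kappa/(m2^k)$. Select $\hat y$ as in Theorem 2(a), and query the probability that a lock opens at $\hat y$. The same analysis applies.

For the second claim, suppose $q2^{-L/2}/\tau_0\le1/10$. Consider either triple $(Z,Q,P)$ from the proof of Theorem 2(c), and run the algorithm with exact answers for $Q$. Its queries depend only on $Z$ and its coins. By (2), Markov's inequality and a union bound, all these answers are also valid for $P$ with probability at least $9/10$.

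On this event, the run coincides with a run on the oracle for $P$ that returns $f(Q)$ whenever this is valid, and $f(P)$ otherwise. Each of the two runs is accurate with probability at least $9/10$. Thus $|S(P)-S(Q)|\le1/5$ with probability at least $7/10$.

Applying this to both triples, we obtain

$$S(R_y\times Q^*)-S(R_{y'}\times Q^*)\ge3/5$$

with probability at least $2/5$. By (9), $H\cdot36kL^2/B\ge6/25$, so $H=\Omega(d/L^4)$. ∎

### Proof of Corollary 2

Individual rationality, the Cauchy–Schwarz inequality and Theorem 2(c) show that the expected total payment is at least

$$\frac12\,\mathbb E\sum_i\varepsilon_i\ \ge\ \frac1{2n}\,\mathbb E\Big(\sum_i\sqrt{\varepsilon_i}\Big)^2\ \ge\ \frac{d^2}{2C^2L^8n}.$$

For the upper bound, run the protocol of Theorem 2(a) with $\ell=Cd^2/n\le1$, and pay each user $\bar c\,\ell+\ell/n$. This mechanism ignores the reports, so it is truthful. The payment covers every user's cost, and the total is $Cd^2(\bar c+1/n)$. ∎
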